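# Sparse Learning of Operator-Valued Holomorphic Maps: Attaining the Hilbert Rate in Trace and Schatten Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A holomorphic map of infinitely many parameters with values in a Hilbert space can be learned from $m$ samples at the rate $m^{1/2-1/p}$, where $p<1$ measures its anisotropy. For values in a general Banach space the best known rate is $m^{1-1/p}$, and Adcock, Brugiapaglia, Dexter and Moraga asked whether this gap can be closed. We answer the question for maps whose values are operators, measured in a Schatten norm.

In the trace norm, $m$ independent samples give the Hilbert rate up to logarithms. Moreover, one fixed set of $m$ points gives the rate $m^{1/2-1/p+o(1)}$ for all maps in the class simultaneously, in every Schatten norm with $1\le q<\infty$. The exponent is optimal, and no constant depends on the dimension of the operators. The proofs rest on two general results: a dimension-free fast rate for sparse regression with trace-class coefficients, and a Kashin-type inequality for operator-valued signals, obtained from quantum-proof extractors.

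## 1 Introduction

Many models in the sciences depend holomorphically on a long sequence of parameters, and each evaluation is expensive. Their sample complexity is a basic question in operator learning. If the sensitivities of the parameters form a sequence in $\ell_p$ with $p<1$, and the outputs lie in a Hilbert space, the optimal mean-square error is $m^{1/2-1/p}$ up to logarithms [2, 3].

Much less is known for outputs in a Banach space. Adcock, Brugiapaglia, Dexter and Moraga conjectured that the same rate holds [1, Section 1.2], and the worst-case version is posed as an open problem in [2]. The worst-case version fails for some spaces (Proposition 7), so the answer depends on the output space.

We study outputs that are themselves operators, such as density matrices, covariance operators and heat semigroups. Their natural errors are the Schatten norms, above all the trace norm. The usual tools do not apply here. The trace class has no nontrivial type, and it is not isomorphic to a Banach lattice [16], so one cannot recover the output coordinate by coordinate. Even the best $m$-term polynomial approximation can have error of order $m^{1-1/p}$. Can $m$ samples nevertheless give the Hilbert rate?

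We show that they can. Our **contributions** are the following.

- *Dimension-free sparse regression.* For any bounded dictionary of size $N$ and any input distribution, combinations with trace-class coefficients of total norm $B$ can be learned with squared error $O(B^2\log(2Nm)/m)$ (Theorem 2).
- *An operator-valued Kashin inequality.* On a Boolean cube with $N$ points, $KN^{o(1)}$ fixed samples determine an operator-valued function up to $K^{-1/2}N^{o(1)}$ times the $\ell_1$ norm of its coefficients (Theorem 4).
- *The Hilbert rate.* Independent samples attain it in the trace norm (Theorem 5). Fixed points attain its exponent uniformly over the class, in every Schatten norm with $q<\infty$ (Theorem 6).
- *Optimality.* The exponent cannot be improved. For $q<2$, it is out of reach for any method whose predictions lie in an $m$-dimensional subspace (Proposition 7).

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 state the two general results, Section 6 applies them, and Section 7 lists what remains open. The proofs are in the appendices.

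## 2 Related works

### 2.1 Learning holomorphic maps

For Hilbert-valued maps, the optimal rates were determined in [2, 3]. See [6] for further results on sampling recovery, [17] for noisy data and [7] for a survey.

For a general Banach space, sparse interpolation at chosen points gives $m^{1-1/p}$ [10]. Independent samples were first treated in [1]. Later, [4] obtained the exponent $1-1/p$ in the weaker Pettis norm, and $3/2-1/p$ in the Bochner norm used here. We know of no earlier bound below $m^{1-1/p}$ for the trace class.

### 2.2 Matrix-valued regression

Exponentiated gradient gives fast rates over scalar $\ell_1$ balls [19], and its matrix version is due to [23]. Started from the maximally mixed state, the matrix version pays the logarithm of the dimension, so it says nothing about the trace class. We run the same algorithm from a prior learned from the outputs. The analysis combines a leave-one-out bound with a smoothing operator of Datta and Renner [11].

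### 2.3 Sparse recovery and extractors

For scalars, inequalities like Theorem 4 go back to Kashin [18]. Cheraghchi and Indyk [9] sample Walsh expansions on subspaces given by linear lossless condensers. Combining hashing with a noise reduction step at each sparsity level is an idea of [15].

For operator coefficients, the support of a signal becomes a family of noncommuting projections. We handle this with Trevisan's extractor [22], which is secure against quantum side information [12]. We also use Renes's duality between extraction and compression [20], in a form that we prove in Lemma 10.

## 3 Preliminaries and Background

### 3.1 Notations

Let $H$ be a separable complex Hilbert space and $S_q$ its Schatten class, with norm $\|\cdot\|_q$. For an operator $x$, we write $\|x\|$ for the operator norm, $s_t(x)$ for the singular values, and $\operatorname{Re}x=(x+x^*)/2$. Spectral projections are written as $\mathbf 1[a>t]$. A density operator is positive with trace one.

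We use the operator monotonicity of the square root and logarithm, the Golden–Thompson inequality, and the Powers–Størmer inequality
$$\|a^{1/2}-c^{1/2}\|_2^2\le\|a-c\|_1,\qquad a,c\ge0 .$$
For a random element $F$ of a Banach space $V$, put $\|F\|_{L_2(V)}=(\mathbb E\|F\|_V^2)^{1/2}$. Constants never depend on $H$.

### 3.2 Holomorphic maps

Let $U=[-1,1]^{\mathbb N}$ carry the uniform product measure. Fix $0<p<1$ and a nonnegative sequence $b\in\ell_p$. Let $\mathcal R(b)$ be the union of all products of filled ellipses with foci $\pm1$ whose major semi-axes $a_j\ge1$ satisfy $\sum_j(a_j-1)b_j\le1$.

Following [2, 4], $\mathcal H(b;V)$ is the set of continuous maps $f:U\to V$ with a holomorphic extension to $\mathcal R(b)$ that is bounded by one. Unless stated otherwise, constants may depend on $p$ and on an upper bound for $\|b\|_{\ell_p}$.

**Example (heat operators).** Let $A_0$ be self-adjoint with $e^{-A_0}\in S_1$, and let $\|A_j\|\le b_j$. The Dyson series and Hölder's inequality give $\|e^{-A_0-W}\|_1\le e^{\|W\|}\operatorname{tr}e^{-A_0}$. Hence $y\mapsto\exp(-A_0-\sum_jy_jA_j)$ is a constant multiple of an element of $\mathcal H(b;S_1)$.

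### 3.3 Sparse approximation in the Walsh system

For signs $\xi\in\{\pm1\}^{\mathbb N\times\mathbb N}$, put $y_j(\xi)=\sum_{l\ge1}2^{-l}\xi_{j,l}$. Uniform signs give a uniform point of $U$, and almost every point determines its signs. For finite $A\subset\mathbb N\times\mathbb N$, define
$$w_A(\xi)=\prod_{i\in A}\xi_i,\qquad \omega_A=|A|^{|A|}\prod_{(j,l)\in A}2^{-l}b_j,\qquad\omega_\emptyset=1 .$$
The $w_A$ are orthonormal. Let $\Lambda_s$ index the $s$ largest weights $\omega_A$, with ties broken consistently. Walsh estimates of the following kind are familiar from quasi-Monte Carlo theory [13].

**Lemma 1.** *Every $f\in\mathcal H(b;V)$ satisfies $f(y(\xi))=\sum_Aw_A(\xi)x_A$ for all $\xi$, with $\|x_A\|_V\le\omega_A$. Moreover, for $s,k\ge1$,*
$$\sum_A\omega_A\le C,\qquad\sum_{A\notin\Lambda_s}\omega_A\le Cs^{1-1/p},\qquad\sum_{|A|=k}\omega_A\le C^kk^{-k(1/p-1)}.$$

## 4 Rates of regression with trace-class coefficients

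Let $(Y,Z)$ be a random pair with $Z\in S_1$, and let $\psi_1,\dots,\psi_N$ be known functions with values in $[-1,1]$. Put
$$\mathcal F_B=\Big\{\sum_{j=1}^N\psi_jx_j:\ \sum_j\|x_j\|_1\le B\Big\}.$$

### 4.1 The estimator

We rescale so that $B=1$. By treating the real and imaginary parts of $Z$ separately, we may assume that $Z$ is self-adjoint. The estimator uses two batches of $n$ independent samples.

*First batch.* From $Z_1,\dots,Z_n$, form $\sigma=(\sum_iZ_i^2)^{1/2}$. Choose a finite-rank density operator $\bar\sigma$ with
$$\|\sigma-(\operatorname{tr}\sigma)\bar\sigma\|_1\le n^{-3/2}\operatorname{tr}\sigma .$$
For instance, normalize the first sufficiently accurate truncation of $\sigma$ in a fixed basis. Let $P$ project onto the range $H_0$ of $\bar\sigma$.

*Second batch.* Put $\psi_0=0$ and $\psi_{-j}=-\psi_j$. For a block-diagonal density matrix $X=\bigoplus_{k=-N}^NX_k$ with blocks on $H_0$, let $f_X=\sum_k\psi_kX_k$. Start from $X^1=\bigoplus_k\bar\sigma/(2N+1)$. On the sample $(Y'_t,Z'_t)$, set
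$$r_t=f_{X^t}(Y'_t)-Z'_t,\qquad\Gamma_t=\bigoplus_k\psi_k(Y'_t)\,P\operatorname{sign}(r_t)P,$$
$$X^{t+1}\propto\exp\big(\log X^t-\|r_t\|_1\Gamma_t\big),$$
normalized to trace one. Output $\hat f=\frac1n\sum_{t=1}^nf_{X^t}$.

### 4.2 Error bound

**Theorem 2 (Dimension-free regression).** *With an absolute constant $C$,*
$$\mathbb E\|Z-\hat f(Y)\|_1^2\le C\inf_{f\in\mathcal F_B}\mathbb E\|Z-f(Y)\|_1^2+\frac{CB^2\log(2Nn)}n .$$
*The expectation on the left includes the training samples.*

The proof is in Appendix B. Up to error $n^{-1/2}$, the first batch confines the coefficients below $n^3\bar\sigma$ in the operator order. The second batch then pays $\log n$ in place of $\log\dim H$.

## 5 Sample size requirements for uniform recovery

Theorem 2 concerns one target at a time. We now construct a set of points that works for all targets. Write $\chi_j(u)=(-1)^{j\cdot u}$ for $j,u\in\mathbb F_2^d$.

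### 5.1 Subspaces from extractors

The next lemma reformulates a result of De, Portmann, Vidick and Renner. Appendix C.1 gives the translation.

**Lemma 3** ([12]). *Let $d\ge2$, $0<\varepsilon<1/2$ and $1\le k\le2^d$. There is a family $\mathfrak R_k$ of subspaces $R\subset\mathbb F_2^d$ with*
$$|R|\le k(d/\varepsilon)^C,\qquad\log|\mathfrak R_k|\le C\log^2(d/\varepsilon)\log d,$$
*where $C$ is absolute, that has the following property. Suppose that density matrices $(\Omega_u)_{u\in\mathbb F_2^d}$ with mean $\Delta$ satisfy $\Omega_u\le k\Delta$. Then some $R\in\mathfrak R_k$ satisfies*
$$\mathbb E_{a\in\mathbb F_2^d}\big\|\mathbb E_{u\in R}\,\Omega_{a+u}-\Delta\big\|_1\le2\varepsilon .$$

### 5.2 An operator-valued Kashin inequality

Let $L_d=\exp(C_0d^{2/3}\log d)$, with $C_0$ a large absolute constant.

**Theorem 4.** *For $d\ge2$ and $1\le K\le2^d$, there is a set $\mathcal U\subset\mathbb F_2^d$ with $|\mathcal U|\le L_dK$ and the following properties. Let $\sum_j\chi_jx_j$ take values in a Banach space $V$ and vanish on $\mathcal U$. Write $\|x\|_{\ell_1}=\sum_j\|x_j\|_V$.*

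*(a) Every $S\subset\mathbb F_2^d$ satisfies $\sum_{j\in S}\|x_j\|_V\le6\sqrt{|S|/K}\,\|x\|_{\ell_1}$.*

*(b) If $V=S_q$ with $1\le q\le2$, then for every $J\subset\mathbb F_2^d$ and every real orthonormal system $(\varphi_j)_{j\in J}$ on a probability space,*
$$\Big\|\sum_{j\in J}\varphi_jx_j\Big\|_{L_2(S_q)}\le L_dK^{-1/2}\|x\|_{\ell_1}.$$

Part (a) follows from a scalar argument. Part (b) is the main assertion. It does not follow from a bound on the norms $\|x_j\|_1$, because $2^d$ orthogonal rank-one projections have equal norms and show no cancellation. The proof is in Appendix C.

## 6 Explicit bounds for holomorphic maps

### 6.1 Random sampling

**Theorem 5.** *For $m\ge2$ there is an estimator, depending only on $b$, $p$ and $m$, that uses the values of $f$ at $m$ independent uniform points and satisfies*
$$\sup_{f\in\mathcal H(b;S_1)}\Big(\mathbb E\|f-\hat f\|^2_{L_2(S_1)}\Big)^{1/2}\le C\log m\,\Big(\frac m{\log m}\Big)^{1/2-1/p}.$$

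This is the rate conjectured in [1], for the trace class with known anisotropy.

### 6.2 Deterministic sampling

**Theorem 6.** *For $m\ge16$ there are $m$ points of $U$, depending only on $b$, $p$ and $m$, with the following property. If $1\le q<\infty$ and $f,g\in\mathcal H(b;S_q)$ agree at these points, then*
$$\|f-g\|_{L_2(S_q)}\le m^{1/2-1/p+C/\log\log m},$$
*where $C$ may also depend on $q$.*

Thus every interpolant from the class has this accuracy.

### 6.3 Lower bounds

**Proposition 7.** *Let $\dim H=\infty$. Let $b_j=(4m)^{-1/p}$ for $j\le4m$ and $b_j=0$ otherwise, so that $\|b\|_{\ell_p}=1$. There is $c=c(p)>0$ such that the following hold.*

*(i) Let $V\ne\{0\}$. Every estimator using $m$ points chosen independently of $f$ has root mean square error at least $cm^{1/2-1/p}$ for some $f\in\mathcal H(b;V)$.*

*(ii) Let $1\le q<2$. Some $f\in\mathcal H(b;S_q)$ has $L_2(S_q)$ distance at least $cm^{1/q-1/p}$ from every map with values in an $m$-dimensional subspace of $S_q$.*

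*(iii) Let $1<q<2$. There is a quotient $V_q$ of an $\ell_q$ space, independent of $m$, such that for any $m$ points some $f\in\mathcal H(b;V_q)$ vanishes at them and has $\|f\|_{L_2(V_q)}\ge cm^{1/q-1/p}$. For the compact operators with the operator norm, the same holds with $cm^{1-1/p}$.*

Part (i) is the lower bound of [2], adapted to random points.

**Corollary 8.** *Let $r>1$ and $b_j=j^{-r}$. For $1\le q<\infty$, the optimal worst-case error on $\mathcal H(b;S_q)$ from $m$ fixed points is $m^{1/2-r+o(1)}$. For $q=1$, the minimax error from independent uniform points has the same exponent.*

This class contains $\mathcal H(b';S_q)$ for every nonincreasing $b'$ with $\|b'\|_{\ell_{1/r}}\le1$. So the exponent is also attained when the anisotropy is unknown, as in [2].

### 6.4 Discussion

**Table 1.** Errors in the Bochner $L_2$ norm, with logarithmic factors omitted.

| Output space | Points | Rate |
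|---|---|---|
| Hilbert space [3] | independent | $m^{1/2-1/p}$ |
| Banach space [4] | independent | $m^{3/2-1/p}$ |
| Banach space [10] | fixed | $m^{1-1/p}$ |
| $S_1$ (**Theorem 5**) | independent | $m^{1/2-1/p}$ |
| $S_q$, $1\le q<\infty$ (**Theorem 6**) | fixed | $m^{1/2-1/p+o(1)}$ |

Proposition 7(ii) applies to $m$-term polynomials, to scalar combinations of the observed outputs, and to networks with $m$ output features. In the trace norm, our estimators improve on all of these by nearly $\sqrt m$.

For $1<q<2$, the space $V_q$ has type $q$ and cotype $2$, as $S_q$ does. Theorem 6 therefore cannot be deduced from these invariants.

## 7 Conclusion and future work

We have determined the worst-case exponent for learning holomorphic maps into every Schatten class with $q<\infty$. For the trace class, independent samples attain it up to logarithms. These are statements about noiseless sample complexity, and our estimators are not the neural networks of [1, 4].

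Three questions remain. We do not know whether the $m^{o(1)}$ loss in Theorem 6 can be made polylogarithmic, or whether independent points satisfy Theorem 4(b). We also do not know whether independent samples give the Hilbert exponent in every Banach space of finite cotype.

## Appendix A. Proof of Lemma 1

For $y_j\in[-1,1]$ and $z_j\in\mathbb C$, the distances from $y_j+z_j$ to $\pm1$ sum to at most $2+2|z_j|$. Hence $y+z\in\mathcal R(b)$ whenever $\sum_jb_j|z_j|<1$.

Put $\beta_{(j,l)}=2^{-l}b_j$, and extend $\xi\mapsto y(\xi)$ linearly to $[-1,1]^{\mathbb N\times\mathbb N}$. By the fundamental theorem of calculus, $x_A=\mathbb E[w_A(\xi)f(y(\xi))]$ is an average of the mixed derivative $\partial_A(f\circ y)$ over this cube. Cauchy's estimate, with radii approaching $1/(|A|\beta_i)$ in the variables $i\in A$, gives $\|x_A\|_V\le\omega_A$.

With $M=\sum_i\beta_i^p=\|b\|_{\ell_p}^p/(2^p-1)$, we have
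$$\sum_{|A|=k}\omega_A^p\le\frac{k^{kp}M^k}{k!}\le(eM)^kk^{-k(1-p)}.$$
This gives $\|\omega\|_{\ell_p}\le C$. The first and third estimates follow because $\|\cdot\|_{\ell_1}\le\|\cdot\|_{\ell_p}$. Outside $\Lambda_s$ we have $\omega_A\le\|\omega\|_{\ell_p}s^{-1/p}$, which gives the second.

The Walsh series therefore converges uniformly. Its sum and $f\circ y$ are continuous and have the same coefficients, so they agree everywhere. ∎

## Appendix B. Proof of Theorem 2

Assume $B=1$ and that all operators in the data are self-adjoint. Fix $f=\sum_j\psi_jx_j\in\mathcal F_1$ with self-adjoint $x_j$, and put $\eta^2=\mathbb E\|Z-f(Y)\|_1^2$. Let $(Y_0,Z_0)$ be a fresh sample, and write $e_i=Z_i-f(Y_i)$.

**Lemma 9.** *There are a random contraction $C_0$ and a random variable $\delta_0\ge0$ such that*
$$\|Z_0-\sigma C_0\|_1\le\delta_0,\qquad(\mathbb E\delta_0^2)^{1/2}\le n^{-1/2}+\eta .$$

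*Proof.* Let $\tau=(\sum_{i=0}^nZ_i^2)^{1/2}$. The polar decomposition of the row $[Z_0\ \cdots\ Z_n]$ gives $Z_i=\tau C_i$, where $\sum_iC_iC_i^*$ is the support projection of $\tau$. Put $\delta_i=\operatorname{tr}(Z_iC_i^*)\ge0$. Then
$$\sum_{i\ge0}\delta_i=\operatorname{tr}\tau,\qquad\sum_{i\ge1}\delta_i\le\|[Z_1\ \cdots\ Z_n]\|_1=\operatorname{tr}\sigma .$$
Since $\tau\ge\sigma$, it follows that $\|Z_0-\sigma C_0\|_1\le\operatorname{tr}(\tau-\sigma)\le\delta_0$.

For a real unit vector $(a_i)$, every operator $\sum_ia_i\psi_j(Y_i)C_i^*$ is a contraction. Hence
$$\sum_ia_i\delta_i=\sum_j\operatorname{tr}\Big(x_j\sum_ia_i\psi_j(Y_i)C_i^*\Big)+\sum_ia_i\operatorname{tr}(e_iC_i^*)\le1+\Big(\sum_i\|e_i\|_1^2\Big)^{1/2}.$$
The right side therefore bounds $(\sum_i\delta_i^2)^{1/2}$. The $\delta_i$ are exch\-angeable, so taking $L_2$ norms and dividing by $\sqrt{n+1}$ proves the claim. ∎

**A comparator dominated by the prior.** Put $\rho=\sum_j|x_j|$, $a=n^3\bar\sigma$ and $c=a+\rho$. Since $a\le c$, there is a contraction $G$ with range in $H_0$ and $Gc^{1/2}=a^{1/2}$, as in [11]. Then $G\rho G^*\le a$. By Powers–Størmer,
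$$\|(I-G)a^{1/2}\|_2^2\le\|(I-G)c^{1/2}\|_2^2=\|c^{1/2}-a^{1/2}\|_2^2\le\operatorname{tr}\rho\le1 .$$
Hölder's inequality gives $\|(I-G)\bar\sigma\|_1\le n^{-3/2}$, and so $\|(I-G)\sigma\|_1\le3n^{-3/2}\operatorname{tr}\sigma$.

Let $\tilde f=GfG^*$. By Lemma 9,
$$\|Z_0-\tilde f(Y_0)\|_1\le\|e_0\|_1+2\|(I-G)Z_0\|_1\le\|e_0\|_1+6n^{-3/2}\operatorname{tr}\sigma+4\delta_0 .$$
The variable $\operatorname{tr}\sigma\le\sum_{i\ge1}\|Z_i\|_1$ has $L_2$ norm at most $n(1+\eta)$. Thus
$$\big(\mathbb E\|Z_0-\tilde f(Y_0)\|_1^2\big)^{1/2}\le10n^{-1/2}+11\eta .\tag{1}$$

Write $x_j=x_j^+-x_j^-$ for the positive and negative parts, and set $\tilde X_{\pm j}=Gx_j^\pm G^*$. Let $\tilde X_0$ be the multiple of $\bar\sigma$ that makes the total trace one. Then $\tilde f=f_{\tilde X}$ and $\tilde X\le(2N+1)n^3X^1$. So the nonnegative relative entropies $D_t=\operatorname{tr}\tilde X(\log\tilde X-\log X^t)$ satisfy $D_1\le\log((2N+1)n^3)$.

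**The second batch.** We follow [23]. Put $\alpha_t=\|r_t\|_1$ and $\beta_t=\|\tilde f(Y'_t)-Z'_t\|_1$. Then $\|\Gamma_t\|\le1$ and $\operatorname{tr}\Gamma_t(X^t-\tilde X)\ge\alpha_t-\beta_t$. Golden–Thompson and Hoeffding's lemma give
$$\begin{aligned}D_{t+1}-D_t&\le\alpha_t\operatorname{tr}(\Gamma_t\tilde X)+\log\operatorname{tr}\big(X^te^{-\alpha_t\Gamma_t}\big)\\&\le-\alpha_t(\alpha_t-\beta_t)+\tfrac12\alpha_t^2\le-\tfrac14\alpha_t^2+\beta_t^2 .\end{aligned}$$
Hence $\sum_t\alpha_t^2\le4D_1+4\sum_t\beta_t^2$. The $t$-th sample is independent of $X^t$ and $\tilde X$. By convexity and (1),
$$\mathbb E\|Z-\hat f(Y)\|_1^2\le\frac1n\sum_t\mathbb E\alpha_t^2\le\frac{4\log((2N+1)n^3)}n+4\big(10n^{-1/2}+11\eta\big)^2 .$$
Taking the infimum over $f$ proves the theorem. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Lemma 3

We use the following result [12, Theorem 4.6 and Section 5.1]. Trevisan's maps $E_\theta:\mathbb F_2^d\to\mathbb F_2^r$, with seed length $O(\log^2(d/\varepsilon)\log d)$, form a quantum-proof strong extractor with error $\varepsilon/2$ for conditional min-entropy at least $r+C\log(d/\varepsilon)$. Each output bit is a coordinate of the encoding of the input by a list-decodable code. We choose a linear code, such as Reed–Solomon concatenated with Hadamard, so that each $E_\theta$ is linear.

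If $\Omega_u\le k\Delta$, the state $2^{-d}\bigoplus_u\Omega_u$ has conditional min-entropy at least $d-\log_2k$. For $r=\lfloor d-\log_2k-C\log(d/\varepsilon)\rfloor$, the extractor property says
$$\mathbb E_\theta\sum_{v\in\mathbb F_2^r}\Big\|2^{-d}\sum_{u:E_\theta u=v}\Omega_u-2^{-r}\Delta\Big\|_1\le\varepsilon .$$
The sum over $v$ is at most $2$ for any map, and at least $1$ for a linear map that is not onto. Replacing the latter maps by surjective ones therefore at most doubles the bound.

Let $\mathfrak R_k$ consist of the kernels. For a surjective map with kernel $R$, the sum over $v$ is the quantity in the lemma. If $r<1$, take $\mathfrak R_k=\{\mathbb F_2^d\}$. ∎

### C.2 A decoding lemma

We call the cosets of $R^\perp$ the *buckets* of $R$.

**Lemma 10.** *Let $\dim H<\infty$. Let $(P_j)_{j\in\mathbb F_2^d}$ be projections with $\sum_jP_j\le kI$, and let $\rho_j=P_j\rho_jP_j\ge0$ have total trace one. There are $R\in\mathfrak R_k$ and operators $v_j$ such that*
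$$\sum_{j\in\beta}v_j^*v_j\le I\quad\text{for every bucket }\beta,\qquad\operatorname{Re}\sum_j\operatorname{tr}(v_j\rho_j)\ge1-\varepsilon .$$

*Proof.* Consider the block matrices
$$\Omega=(\rho_i^{1/2}\rho_j^{1/2})_{i,j},\qquad\Delta=\bigoplus_j\rho_j,\qquad D_u=\bigoplus_j\chi_j(u)I .$$
The block matrix $(P_iP_j)_{i,j}$ has norm $\|\sum_jP_j\|\le k$, so $\Omega\le k\Delta$. The density matrices $\Omega_u=D_u\Omega D_u$ have mean $\Delta$ and obey the same bound.

Their average over $a+R$ is $D_a\Omega_RD_a$. Here $\Omega_R=\bigoplus_\beta T_\beta T_\beta^*$, and $T_\beta$ is the column $(\rho_j^{1/2})_{j\in\beta}$. Lemma 3 thus gives an $R$ with $\|\Omega_R-\Delta\|_1\le2\varepsilon$. By Powers–Størmer, $\operatorname{tr}(\Omega_R^{1/2}\Delta^{1/2})\ge1-\varepsilon$.

Let the column $V_\beta=(v_j)_{j\in\beta}$ be the polar part of $T_\beta$. It is a contraction, and $(T_\beta T_\beta^*)^{1/2}=V_\beta T_\beta^*$. Hence the $j$-th diagonal block of $\Omega_R^{1/2}$ is $v_j\rho_j^{1/2}$, and the trace above equals $\sum_j\operatorname{tr}(v_j\rho_j)$. ∎

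### C.3 Proof of Theorem 4

For bounded $d$, take the whole cube. Otherwise put $\varepsilon=2^{-d^{1/3}}$ and $\gamma=1/(11\varepsilon)$. We may assume that $32\varepsilon\le1$ and $\gamma\ge2^{d^{1/3}/2}$.

**Step 1: the sampling set.** For each power of two $k\le K$, choose a multiset $\mathcal A_k\subset\mathbb F_2^d$ of size $O(dK/k)$ such that
$$g_k(j):=\mathbb E_{a\in\mathcal A_k}\chi_j(a)\quad\text{satisfies}\quad|g_k(j)|\le\sqrt{k/K}\quad\text{for all }j\ne0 .$$
A random multiset works, by Hoeffding's inequality and a union bound. Set
$$\mathcal U=\bigcup_k\bigcup_{R\in\mathfrak R_k}(\mathcal A_k+R).$$
Lemma 3 gives $|\mathcal U|\le L_dK$.

Suppose that $\sum_j\chi_jx_j$ vanishes on $\mathcal U$. Multiply it by $\chi_i$ and average over $\mathcal A_k+R$. If $\beta$ is the bucket containing $i$, this yields
$$x_i=-\sum_{j\in\beta\setminus\{i\}}g_k(i+j)\,x_j .\tag{2}$$
For real $1\le k\le K/2$, we apply Lemma 10 and (2) with $k$ rounded up to a power of two. The coefficients in (2) then have modulus at most $\sqrt{2k/K}$.

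**Step 2: part (a).** We may assume that $k=|S|\le K/2$ and $M=\sum_{j\in S}\|x_j\|_V>0$. Apply Lemma 10 with $H=\mathbb C$, $P_j=\mathbf 1_S(j)$ and $\rho_j=P_j\|x_j\|_V/M$. Cauchy–Schwarz and (2) give
$$(1-\varepsilon)^2M\le\sum_i|v_i|^2\|x_i\|_V\le\sqrt{2k/K}\,\|x\|_{\ell_1},$$
which implies (a).

**Step 3: test operators.** We turn to (b). Applying a real-linear map to all the $x_j$ preserves vanishing on $\mathcal U$. We may therefore pass to real and imaginary parts, losing a factor of two. We may also compress to finite-dimensional subspaces and take a limit at the end.

So let $\dim H<\infty$ and $x_j=x_j^*$. In Steps 3 and 4, normalize $\sum_j\|x_j\|_1=1$. For $k\ge1$, define
$$\nu(k)=\sup\Big\{\sum_j\|P_jx_jP_j\|_1:\ P_j\text{ projections},\ \sum_jP_j\le kI\Big\},\qquad\Psi(k)=\sup_{k'\ge k}\frac{\nu(k')}{\sqrt{k'}} .$$
Then $\nu\le1$, the function $\Psi$ is nonincreasing, and $\Psi(k)\le k^{-1/2}$.

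Let $z_j$ be self-adjoint, with $\sum_jz_j^2\le EI$ and $\|z_j\|\le\alpha\le\sqrt E$. We have
$$z_j=\int_0^\alpha\operatorname{sign}(z_j)\mathbf 1[|z_j|>t]\,dt,\qquad\sum_j\mathbf 1[|z_j|>t]\le Et^{-2}I .$$
Hence $|\sum_j\operatorname{tr}(z_jx_j)|\le\int_0^\alpha\nu(E/t^2)\,dt$. Bound the integrand by $1$ for $t\le2^{-d/2}\sqrt E$, and by $\Psi(E/\alpha^2)\sqrt E/t$ otherwise. This gives
$$\Big|\sum_j\operatorname{tr}(z_jx_j)\Big|\le\sqrt E\,\big(K^{-1/2}+d\,\Psi(E/\alpha^2)\big).\tag{3}$$

**Step 4: a recursion.** We claim that
$$\Psi(k)\le17K^{-1/2}+11d\,\Psi(\gamma k)\qquad(k\ge1).\tag{4}$$
By monotonicity, it suffices to bound $\nu(k)/\sqrt k$ by the right side. This is immediate for $k>K/2$.

For $k\le K/2$, fix admissible projections $P_j$. Put $y_j=P_jx_jP_j$, and assume $M=\sum_j\|y_j\|_1>0$. Apply Lemma 10 with $\rho_j=|y_j|/M$.

*Keeping the well-decoded directions.* The operators $d_j=P_j(I-\operatorname{Re}v_j)P_j$ are positive, and $\sum_j\operatorname{tr}(d_j\rho_j)\le\varepsilon$. Define the projections
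$$\Pi_j=P_j\mathbf 1[d_j\le16\varepsilon].$$
Since $P_j-\Pi_j\le d_j/(16\varepsilon)$, we have $\sum_j\operatorname{tr}((P_j-\Pi_j)|y_j|)\le M/16$. By Cauchy–Schwarz, $\sum_j\|(P_j-\Pi_j)y_j\|_1\le M/4$. So the operators $c_j=\operatorname{sign}(\Pi_jx_j\Pi_j)$ satisfy
$$\sum_j\operatorname{tr}(c_jx_j)=\sum_j\|\Pi_jy_j\Pi_j\|_1\ge M/2 .\tag{5}$$
Because $v_j$ is a contraction, we also have $\|\Pi_j(v_j-I)\|^2\le2\|\Pi_jd_j\Pi_j\|\le32\varepsilon$.

*Removing the overlap inside a bucket.* For a bucket $\beta$ and $j\in\beta$, put
$$G_\beta=\sum_{i\in\beta}\Pi_i,\qquad Q_\beta=\mathbf 1[G_\beta>1],\qquad e_j=\Pi_j(v_j-I)Q_\beta,\qquad h_j=\Pi_j+e_j .$$
Then $\|e_j\|\le\sqrt{32\varepsilon}\le1$ and $h_j=\Pi_j(I-Q_\beta)+\Pi_jv_jQ_\beta$. Therefore
$$\sum_{j\in\beta}h_j^*h_j\le2G_\beta(I-Q_\beta)+2Q_\beta\le2I,\qquad\sum_{j\in\beta}e_j^*e_j\le2Q_\beta+2G_\beta Q_\beta\le4G_\beta .$$
The first bound shows that $\|\sum_{i\in\beta}t_ih_i^*c_ih_i\|\le2\max_i|t_i|$ for all scalars $t_i$. Substituting (2) and exchanging the two sums gives
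$$\Big|\sum_i\operatorname{tr}(h_i^*c_ih_ix_i)\Big|\le2\sqrt{2k/K}.\tag{6}$$

*The remainder.* Let
$$z_j=h_j^*c_jh_j-c_j=e_j^*c_j+c_je_j+e_j^*c_je_j .$$
Then $\|z_j\|\le3\sqrt{32\varepsilon}$ and $z_j^2\le3(\Pi_j+2e_j^*e_j)$, so $\sum_jz_j^2\le27kI$. Apply (3) with $E=27k$ and $\alpha=3\sqrt{32\varepsilon}$, for which $E/\alpha^2\ge\gamma k$. Together with (5) and (6), this gives
$$M/2\le2\sqrt{2k/K}+\sqrt{27k}\,\big(K^{-1/2}+d\,\Psi(\gamma k)\big),$$
and (4) follows.

Now iterate (4) $T=\lceil2d^{2/3}\rceil$ times. Since $\gamma^T\ge2^d\ge K$, we have $\Psi(\gamma^T)\le K^{-1/2}$, and thus $\Psi(1)\le18(11d)^TK^{-1/2}$. Apply (3) with $\alpha=\sqrt E$ and undo the normalization. For all self-adjoint $z_j$,
$$\Big|\sum_j\operatorname{tr}(z_jx_j)\Big|\le\lambda\Big\|\sum_jz_j^2\Big\|^{1/2}\sum_j\|x_j\|_1,\qquad\lambda=e^{Cd^{2/3}\log d}K^{-1/2}.\tag{7}$$

**Step 5: Schatten norms.** Let $F=\sum_{j\in J}\varphi_jx_j$, and let $q'\ge2$ be conjugate to $q$. Choose a self-adjoint random matrix $\Phi$ with $\mathbb E\|\Phi\|_{q'}^2\le1$ and $\mathbb E\operatorname{tr}(\Phi F)=\|F\|_{L_2(S_q)}$.

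Put $z_j=\mathbb E[\varphi_j\Phi]$ for $j\in J$, and $z_j=0$ otherwise. Bessel's inequality gives $\sum_jz_j^2\le\mathbb E\Phi^2$. By the triangle inequality in $S_{q'/2}$, the operator $a=(\sum_jz_j^2)^{1/2}$ has $\|a\|_{q'}\le1$.

For $l\ge0$, set
$$Q_l=\mathbf 1[a\le2^{-l}],\qquad E_l=Q_l-Q_{l+1},\qquad x_j^{(l)}=Q_lx_jQ_l-Q_{l+1}x_jQ_{l+1}.$$
All $z_j$ vanish on $\ker a$, so telescoping gives
$$\|F\|_{L_2(S_q)}=\sum_j\operatorname{tr}(z_jx_j)=\sum_l\sum_j\operatorname{tr}\big(Q_lz_jQ_l\,x_j^{(l)}\big).$$
For each $l$, the function $\sum_j\chi_jx_j^{(l)}$ vanishes on $\mathcal U$, and $\sum_j(Q_lz_jQ_l)^2\le4^{-l}I$. Since $x_j^{(l)}=E_lx_jQ_l+Q_{l+1}x_jE_l$, we also have
$$\|x_j^{(l)}\|_1\le2\sum_{t\le\operatorname{rank}E_l}s_t(x_j).$$
If $\operatorname{rank}E_l\ge t$, then $2^{-l}<2s_t(a)$. So the sum of $2^{-l}$ over all such $l$ is at most $4s_t(a)$. Applying (7) for each $l$, and then Hölder's inequality, we obtain
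$$\|F\|_{L_2(S_q)}\le8\lambda\sum_j\sum_ts_t(a)s_t(x_j)\le8\lambda\sum_j\|x_j\|_q .$$
This proves (b). ∎

## Appendix D. Proofs of Section 6

In D.1 and D.2 we may assume that $m$ is large. Put $N=\lceil m^{1/(1-p)}\rceil$, so that $\sum_{A\notin\Lambda_N}\omega_A\le Cm^{-1/p}$ by Lemma 1.

### D.1 Proof of Theorem 5

Let $n=\lfloor m/3\rfloor$ and $s=\lfloor pn/(4\log m)\rfloor$. Let $B=Cs^{1-1/p}$ be the bound on $\sum_{A\notin\Lambda_s}\omega_A$ from Lemma 1. We use the first $n$ points $Y_1,\dots,Y_n$ to cancel the terms in $\Lambda_s$, by a Kaczmarz iteration [21].

Write $w(y)=(w_A(y))_{A\in\Lambda_s}$. For $y\in U$, start from $v_0=w(y)$ and set
$$\ell_t(y)=s^{-1}\langle v_{t-1},w(Y_t)\rangle,\qquad v_t=v_{t-1}-\ell_t(y)w(Y_t).$$
Then $|v_t|^2=|v_{t-1}|^2-s\ell_t^2$, and the conditional mean of $s\ell_t^2$ is $|v_{t-1}|^2/s$. Hence
$$\sum_t\ell_t(y)^2\le1,\qquad\mathbb E|v_n|^2=s(1-1/s)^n\le m^{1-4/p}.$$

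Consider the residual
$$g(y)=f(y)-\sum_{t=1}^n\ell_t(y)f(Y_t)=\sum_A\phi_A(y)x_A,\qquad\phi_A(y)=w_A(y)-\sum_t\ell_t(y)w_A(Y_t).$$
Its values at the remaining sample points are known to the learner.

For $A\in\Lambda_s$, the value $\phi_A(y)$ is a coordinate of $v_n$. For $A\notin\Lambda_s$, orthogonality shows that the terms $\ell_t(y)w_A(Y_t)$ are martingale differences, and their square function is at most one. For $k\ge2$, Burkholder's inequality [8] bounds the $L_k$ norm of a martingale by $k-1$ times that of its square function. Thus
$$\mathbb E|\phi_A(y)|^k\le k^k\qquad(A\notin\Lambda_s,\ k\ge2).$$
With $k=2+\log m$ and $R=ek$, it follows that
$$\mathbb E\big[\phi_A^2\mathbf 1_{|\phi_A|>R}\big]\le k^kR^{2-k}\le R^2/m .$$

Use the dictionary $\psi_A=R^{-1}\phi_A\mathbf 1_{|\phi_A|\le R}$ for $A\in\Lambda_N\setminus\Lambda_s$. The function $g_0=\sum_A\psi_ARx_A$ belongs to $\mathcal F_{RB}$. Splitting $g-g_0$ over $\Lambda_s$, $\Lambda_N\setminus\Lambda_s$ and the remaining indices gives
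$$\big(\mathbb E\|g-g_0\|_{L_2(S_1)}^2\big)^{1/2}\le Cm^{1/2-2/p}+RBm^{-1/2}+Cm^{-1/p}.$$

Conditionally on the first $n$ points, apply Theorem 2 to $g$ with $2n$ further points, obtaining $\hat g$. Output $\hat f=\hat g+\sum_t\ell_tf(Y_t)$. Its root mean square error is at most
$$CRB\sqrt{\frac{\log m}m}\le C\log m\,\Big(\frac m{\log m}\Big)^{1/2-1/p}.\qquad∎$$

### D.2 Proof of Theorem 6

Let $\Lambda$ consist of the sets $A\in\Lambda_N$ with $|A|\le\kappa=\lceil C\log m/\log\log m\rceil$. For large $C$, Lemma 1 gives
$$\tau:=\sum_{A\notin\Lambda}\omega_A\le Cm^{-1/p}.$$

Finite sets form an $\mathbb F_2$-vector space under symmetric difference. Put $d=\lceil2\log_2N\rceil$, and choose a linear map $\iota$ from this space to $\mathbb F_2^d$ that is injective on $\Lambda_N$. Such a map exists, since a random one has fewer than one colliding pair in expectation.

Take $\mathcal U$ from Theorem 4 with $K=\lfloor m/L_d\rfloor$. For $u\in\mathcal U$, define signs by $\xi(u)_i=\chi_{\iota(\{i\})}(u)$, and sample at $y(\xi(u))$. This uses at most $m$ points.

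Let $x_A$ be the Walsh coefficients of $h=(f-g)/2\in\mathcal H(b;S_q)$, and put $\bar x_j=\sum_{\iota(A)=j}x_A$. Since $w_A(\xi(u))=\chi_{\iota(A)}(u)$, the function $\sum_j\chi_j\bar x_j$ vanishes on $\mathcal U$. Apply Theorem 4(a) to $S=\iota(\Lambda_s)$ with $s=\lfloor K/144\rfloor$. This gives
$$\|\bar x\|_{\ell_1}\le2\sum_{j\notin S}\|\bar x_j\|_q\le2\sum_{A\notin\Lambda_s}\omega_A\le CK^{1-1/p}.$$

Let $F=\sum_{A\in\Lambda}w_A\bar x_{\iota(A)}$. Injectivity of $\iota$ on $\Lambda$ gives $\|h-F\|_{L_2(S_q)}\le2\tau$.

For $q\le2$, Theorem 4(b) gives $\|F\|_{L_2(S_q)}\le CL_dK^{1/2-1/p}$.

For $q>2$, we use the inequality [5]
$$\tfrac12\big(\|x+z\|_q^2+\|x-z\|_q^2\big)\le\|x\|_q^2+(q-1)\|z\|_q^2 .$$
Applying it to one sign at a time gives $\|F\|_{L_2(S_q)}^2\le(q-1)^\kappa\sum_j\|\bar x_j\|_q^2$. By Theorem 4(a), the $t$-th largest of the norms $\|\bar x_j\|_q$ is at most $6(tK)^{-1/2}\|\bar x\|_{\ell_1}$. Hence
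$$\|F\|_{L_2(S_q)}\le C(q-1)^{\kappa/2}\sqrt d\,K^{1/2-1/p}.$$

Each of $L_d$, $\sqrt d$ and $(q-1)^{\kappa/2}$ is at most $m^{C/\log\log m}$, which completes the proof. ∎

### D.3 Proofs of Proposition 7 and Corollary 8

Now put $N=4m$. On $\mathcal R(b)$ we have $\sum_jb_j|z_j|\le1+\|b\|_{\ell_1}\le2$. So whenever $\|v_j\|_V\le1$,
$$f(y)=\tfrac12N^{-1/p}\sum_{j\le N}y_jv_j\quad\text{belongs to }\mathcal H(b;V).\tag{8}$$

*(i)* We use the van Trees argument [14]. Take $v_j=\theta_jv$, where $v$ is a unit vector and the $\theta_j$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Their joint density $\mu$ has Fisher information $\pi^2I$.

Given an estimator, apply a norming functional of $v$, take real parts, project onto the coordinate functions and clip. This yields $\hat\theta\in[-1,1]^N$ with
$$\|f-\hat f\|^2_{L_2(V)}\ge N^{-2/p}|\theta-\hat\theta|^2/12 .$$
Fix the sample points and any internal randomness. Let $u\in\mathbb R^N$ be a unit vector orthogonal to the first $N$ coordinates of every sample point. Then $\hat\theta$ is constant in the direction $u$, and integration by parts gives
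$$\mathbb E\big[\langle u,\hat\theta-\theta\rangle\,\partial_u\log\mu\big]=1 .$$
By Cauchy–Schwarz, $\mathbb E\langle u,\hat\theta-\theta\rangle^2\ge\pi^{-2}$. Summing over $3m$ orthonormal directions proves (i).

*A volume estimate.* Let $E\subset\mathbb C^N$ have dimension at most $m$, let $y$ be uniform in $[-1,1]^N$, and put $\delta=10^{-3}$. The real parts of vectors in $E$ form a real space of dimension at most $N/2$. Its $\ell_1$ ball of radius $2N$ has a $\delta N$-net of size at most $(1+4/\delta)^{N/2}$.

If $\operatorname{dist}_{\ell_1}(y,E)\le\delta N$, then $y$ is within $2\delta N$ of this net. Each $\ell_1$ ball of that radius has probability at most $(2e\delta)^N$, so this event has probability below $1/2$. By Hölder's inequality,
$$\Pr\big[\operatorname{dist}_{\ell_q}(y,E)\ge\delta N^{1/q}\big]\ge\tfrac12 .\tag{9}$$

*(ii)* In (8), take the $v_j$ to be mutually orthogonal rank-one projections. Taking the corresponding diagonal is a contraction from $S_q$ to $\ell_q^N$, so (9) applies.

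*(iii)* Let $V_q$ be the $\ell_q$ sum of the spaces $\ell_q^N/E$ over all $N$ and $E$. Given the sample points, let $E$ be spanned by their first $N$ coordinates. In (8), take $v_j$ to be the class of the $j$-th unit vector in $\ell_q^N/E$. Then $f$ vanishes at the points, and (9) bounds its norm from below.

For the operator norm, use $\ell_1^N/E$ instead. Like every finite-dimensional normed space, it embeds with distortion at most two into diagonal matrices of some finite size. ∎

For Corollary 8, the upper bounds follow from Theorems 5 and 6 by letting $p$ decrease to $1/r$. With $p=1/r$, the sequence in Proposition 7 is at most $j^{-r}$. The class $\mathcal H(b;V)$ grows with $b$, so part (i) gives the lower bounds. ∎
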